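# Overparameterized Nonlinear Learning: How Short Is the Path of Gradient Descent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overparameterized model can fit its training data in many ways, and one would like to know which fit gradient descent selects and by what route. Suppose the singular values of the model's Jacobian lie in $[\alpha,\beta]$ near the initialization. Oymak and Soltanolkotabi showed that the iterates then travel at most $4\kappa$ times the distance to the closest global optimum, where $\kappa=\beta/\alpha$. We determine the true factor. When the Jacobian is smooth and varies by at most $\nu\alpha$, we prove that: (1) the worst-case factor is $\min\{\kappa,\sqrt{\nu^2+\frac12\ln\kappa}\}$ up to an additive constant, (2) the factor for the distance from the initialization is at most $\nu+4$, whatever the conditioning, and (3) the steps differ from those taken on the linearized model by a total of $O(\nu)$ times the distance to the closest optimum. The loss may be nonconvex and $\nu$ may be arbitrarily large. Smoothness can be dropped when $\nu<\sqrt2$, and this threshold is sharp.

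## 1 Introduction

### 1.1 Motivation

Fitting a model with $p$ parameters to $n\le p$ labels by least squares means solving
$$\min_{\theta\in\mathbb R^p}\ \mathcal L(\theta):=\tfrac12\|f(\theta)-y\|^2 .$$
Here $y\in\mathbb R^n$ holds the labels, and the continuously differentiable map $f:\mathbb R^p\to\mathbb R^n$ holds the predictions. With $\mathcal J$ the Jacobian of $f$, gradient descent (GD) is the iteration
$$\theta_{\tau+1}=\theta_\tau-\eta\,\mathcal J(\theta_\tau)^T(f(\theta_\tau)-y).$$
Let $\theta^*$ be a solution of $f(\theta)=y$ closest to $\theta_0$, and put $\Delta=\|\theta^*-\theta_0\|$. No method can interpolate the data by moving less than $\Delta$. We therefore measure GD by its *distance ratio* $\sup_\tau\|\theta_\tau-\theta_0\|/\Delta$ and its *path ratio* $\sum_\tau\|\theta_{\tau+1}-\theta_\tau\|/\Delta$.

The main theorem of Oymak and Soltanolkotabi [1, Theorem 2.1 and Corollary 2.2] bounds both ratios by $4\kappa$, where $\kappa$ is the condition number of the Jacobian near $\theta_0$. For smooth models and small learning rates they reduce this to nearly $\kappa$. Later path length bounds for nonconvex losses [2] are of no smaller order. Since adding samples only worsens the conditioning, these results leave room for a very long path. In this paper we find out how long it can be.

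### 1.2 Insights from Linear Regression

For a linear model GD converges to $\theta^*$ itself. Its path bends because different singular directions are fitted at different times, but the path ratio is only of order $1+\sqrt{\ln\kappa}$ at worst [2].

**First effect:** *Poor conditioning lengthens the path, by a factor of order $\sqrt{\ln\kappa}$.*

Now add a kink to a linear model. Take $f(x,z)=x-\nu\max(z,0)$ and $y=0$, and start just below the point $(1,0)$. The iterates never see the kink and travel a distance $1$. Yet there is an optimum at distance about $1/\sqrt{1+\nu^2}$.

**Second effect:** *Variation of the Jacobian can hide an optimum that is closer by a factor $\sqrt{1+\nu^2}$.*

We show that these two effects account for the worst case, up to an additive constant.

### 1.3 Contributions

- We replace the path ratio $4\kappa$ of [1] by $\sqrt{\nu^2+\frac12\ln\kappa}+O(1)$ and the distance ratio by $\nu+O(1)$, under weaker hypotheses. Both bounds are optimal up to the additive constant.
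- We show that on every instance the GD trajectory is within $O(\nu\Delta)$ of the linearized trajectory in total variation. This gives a path length bound that does not involve $\kappa$.
- For models without smoothness, we raise the admissible Jacobian deviation from $\alpha^2/(2\beta)$ to any value below $\sqrt2\,\alpha$. Above this value GD can cycle, however small the learning rate.

## 2 Convergence Analysis for Gradient Descent

We write $\mathcal B(x,s)$ for a closed Euclidean ball and $r_\tau=f(\theta_\tau)-y$ for the residual. We assume that $\theta^*$ exists and that $\Delta>0$. Existence is automatic under the hypotheses of [1], by Lemma 6.1 below. Both assumptions refer to a ball $\mathcal D$ around $\theta_0$.

**Assumption 1 (Jacobian Spectrum).** For all $\theta\in\mathcal D$ we have $0<\alpha\le\sigma_{\min}(\mathcal J(\theta))\le\|\mathcal J(\theta)\|\le\beta$. We set $\kappa=\beta/\alpha$.

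For a set $\mathcal S$, let $\operatorname{osc}(\mathcal S)=\sup_{\theta,\theta'\in\mathcal S}\|\mathcal J(\theta)-\mathcal J(\theta')\|$.

**Assumption 2 (Jacobian Deviations).** The number $\nu\ge0$ satisfies one of the following.

**(a) Bounded deviation:** $\operatorname{osc}(\mathcal D)\le\nu\alpha$ and $\nu<\sqrt2$.

**(b) Smooth deviation:** $\mathcal J$ is $L$-Lipschitz on $\mathcal D$, and $\min\{L\Delta/2,\ \operatorname{osc}(\mathcal B(\theta^*,\Delta))\}\le\nu\alpha$.

In case (b) there is no upper limit on $\nu$, and one may always take $\nu=L\Delta/(2\alpha)$. We use the following constants and learning rates.

| Case | $\lambda$ | $\mu$ | $c$ | Learning rate |
|---|---|---|---|---|
| (a) | $\min\{\frac12,1-\frac{\nu^2}2\}$ | $\lambda/2$ | $(2+10\nu)/\lambda$ | $0<\eta\le\lambda/\beta^2$ |
| (b) | $1$ | $1$ | $1$ | $0<\eta\le1/(\beta^2+L\Vert r_0\Vert)$ |

**Theorem 2.1.** *Let Assumptions 1 and 2 hold on $\mathcal D=\mathcal B(\theta_0,R)$, where*
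$$R=\min\Big\{\frac{2\|r_0\|}{\lambda\alpha},\ (\nu+c+5)\Delta\Big\},$$
*and choose $\eta$ as in the table. Then GD converges to a global optimum $\theta_\infty$, and for every $\tau$,*
$$\|r_\tau\|^2\le(1-\lambda\eta\alpha^2)^\tau\|r_0\|^2,\qquad \mu\alpha\sum_{k<\tau}\|\theta_{k+1}-\theta_k\|+\|r_\tau\|\le\|r_0\|,\tag{2.1}$$
$$\|\theta_\tau-\theta_0\|\le(\nu+c+3)\,\Delta.\tag{2.2}$$
*Moreover,*
$$\sum_{\tau=0}^\infty\|\theta_{\tau+1}-\theta_\tau\|\le\min\Big\{\frac\kappa\mu,\ \sqrt{\nu^2+\tfrac12\ln\kappa}+c+6\Big\}\,\Delta.\tag{2.3}$$

The next theorem describes the trajectory on each individual problem.

**Theorem 2.2.** *In the setting of Theorem 2.1, let $\theta^\circ$ be either $\theta_0$ or $\theta^*$. Let $\tilde\theta_\tau$ be the GD iterates, with the same initialization and learning rate, for the linearized model $\tilde f(\theta)=f(\theta^\circ)+\mathcal J(\theta^\circ)(\theta-\theta^\circ)$. Then*
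$$\sum_{\tau=0}^\infty\big\|(\theta_{\tau+1}-\theta_\tau)-(\tilde\theta_{\tau+1}-\tilde\theta_\tau)\big\|\le C\nu\Delta .$$
*The constant $C$ depends only on $\lambda$. In particular, it is a numerical constant in case (b), and in case (a) with $\nu\le1$.*

**Corollary 2.3.** *In the same setting, for every $\tau$,*
$$\sum_{k=0}^\infty\|\theta_{k+1}-\theta_k\|\le(\sqrt n+C\nu)\Delta,\qquad\|\theta_\tau-\theta_0\|\le(1+C\nu)\Delta,\qquad\|\theta_\infty-\theta^*\|\le C\nu\Delta .$$

We now compare these statements with [1, Theorem 2.1].

**The hypotheses are weaker:** The bounded deviation condition of [1] is our case (a) with $\nu=1/(2\kappa)$, and its smooth deviation condition is our case (b). In both cases our range of learning rates includes theirs, and (2.1) implies their conclusions. Our radius is then at most their radius $4\|r_0\|/\alpha$. It can be smaller by a factor of order $\kappa$, since $\|r_0\|$ can equal $\beta\Delta$.

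**The dependence on the conditioning improves exponentially:** Under the bounded deviation condition of [1], the path ratio drops from $4\kappa$ to $\sqrt{\frac12\ln\kappa}+21$. Under the smooth deviation condition, it is at most
$$\sqrt{\Big(\frac{L\Delta}{2\alpha}\Big)^2+\tfrac12\ln\kappa}\ +\ 7 .$$

**The distance ratio does not grow with the conditioning:** Under the same two conditions it is at most $1+C/(2\kappa)$ and $4+L\Delta/(2\alpha)$, respectively.

The following lower bounds show how little room remains.

**Theorem 2.4.** *Let $0<\alpha\le\beta$ and $0\le\nu\le\sqrt{\kappa^2-1}$. Each statement below holds for some problem that has a Lipschitz Jacobian, obeys Assumption 1 on $\mathbb R^p$, and has $\operatorname{osc}(\mathbb R^p)\le\nu\alpha$. It holds simultaneously for all $0<\eta\le1/\beta^2$.*

1. *For any prescribed $\xi>0$, we have $\|\theta_\infty-\theta_0\|\ge(\sqrt{1+\nu^2}-\xi)\Delta$ and $\|\theta_\infty-\theta^*\|\ge(\nu-\xi)\Delta$.*
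2. *The path ratio is at least $\sqrt{1+\nu^2+\frac12\ln\kappa}-2$.*

For $\nu>\sqrt{\kappa^2-1}$ one can use the example built for $\nu=\sqrt{\kappa^2-1}$. Thus, for all $\kappa\ge1$ and $\nu\ge0$, the worst path ratio in case (b) lies between
$$\min\Big\{\kappa,\sqrt{\nu^2+\tfrac12\ln\kappa}\Big\}-2\qquad\text{and}\qquad\min\Big\{\kappa,\sqrt{\nu^2+\tfrac12\ln\kappa}\Big\}+7 .$$
The first statement also shows that the order $\nu\Delta$ in Theorem 2.2 cannot be improved. Finally, the constant $\sqrt2$ in case (a) is the right one.

**Theorem 2.5.** *For all $0<\alpha<\beta$, $\nu>\sqrt2$ and $\eta>0$, there is an infinitely differentiable model that obeys Assumption 1 on $\mathbb R^p$, has $\operatorname{osc}(\mathbb R^p)\le\nu\alpha$, and on which GD has a periodic orbit with nonzero misfit.*

## 3 Case study: shallow neural networks

Consider the network $x\mapsto v^T\phi(Wx)$ from [1], with $k$ hidden units and fixed output weights $v_j=\pm1/\sqrt k$. Suppose that $0<\gamma\le\phi'\le\Gamma$ and $|\phi''|\le M$. Suppose also that the data matrix $X$ has full row rank and rows of norm at most $1$.

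The Jacobian is the concatenation of the blocks $v_j\operatorname{diag}(\phi'(Xw_j))X$, where the $w_j$ are the rows of $W$. So Assumptions 1 and 2(b) hold everywhere with
$$\alpha=\gamma\sigma_{\min}(X),\qquad\beta=\Gamma\|X\|,\qquad L=M\|X\|/\sqrt k .$$
From any initialization, Theorem 2.1 bounds the path ratio by
$$7+\sqrt{\frac{M^2\|X\|^2\Delta^2}{4\alpha^2k}+\frac12\ln\kappa},\qquad\text{where }\Delta\le\frac{\|r_0\|}\alpha .$$
For bounded initial misfit, the first term under the root vanishes as the width grows. The ratio $4\kappa$ does not improve with width.

## 4 Prior Art

**Path length:** Length bounds from Łojasiewicz inequalities are classical [3]. The closest work besides [1] is by Gupta, Balakrishnan and Ramdas [2]. Their bound under the Polyak–Łojasiewicz (PL) condition is of order at least $\kappa$ in our setting. For convex quadratics they obtain the order $\min\{\sqrt n,\sqrt{\ln\kappa}\}$, with a lower bound matching up to a constant factor. Our bounds cover nonconvex least squares and identify the leading constant. The linear part of our lower bound uses their idea of a geometrically spaced spectrum.

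**Convergence under local conditions:** We do not claim (2.1) as new in case (b). The learning rate $1/(\beta^2+L\|r_0\|)$ appears in [5]. Cortild and Ketels [6] obtain the exact PL rate by ascending from the new iterate, and we borrow this idea in Lemma 6.2. Jacobian deviations equal to a small fraction of $\alpha$ are handled in [4]. We are not aware of an earlier sharp threshold.

**Monotonicity of the error:** In inverse problems, GD is known as the Landweber iteration. Its distance to a solution decreases as long as the misfit dominates the linearization error [7, 8]. The aiming condition of [9] expresses a similar fact. Lemma 6.3 is a version of this known estimate. Our contribution is to convert it into sharp length bounds, including when it stops being useful partway through training.

**Linearization and implicit regularization:** Azizan, Lale and Hassibi [10] show that stochastic mirror descent ends near the closest optimum, asymptotically as the initialization approaches the solution set. The works [11, 12, 13] and [14, Theorem 5.1] bound the largest distance between the nonlinear and linearized trajectories. These bounds require weak nonlinearity and depend on the conditioning. Theorem 2.2 bounds a larger quantity, the total variation of the difference. It holds for every $\nu$ and has no factor of $\kappa$.

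## 5 Discussion and future directions

The factor $\beta/\alpha$ in [1] combines two different costs. Conditioning contributes only $\sqrt{\frac12\ln\kappa}$ to the path ratio, and it does not by itself lead GD to a more distant optimum. Variation of the Jacobian contributes $\nu$ to both ratios.

We have not optimized the additive constants or the constant $C$, and the boundary case $\nu=\sqrt2$ of Assumption 2(a) remains open. It would also be interesting to find a counterpart of Theorem 2.2 for stochastic gradient descent.

## 6 Proofs

### 6.1 Notations and definitions

Replace $f$ by $\theta\mapsto f(\Delta\theta)/(\alpha\Delta)$, $y$ by $y/(\alpha\Delta)$, and $\eta$ by $\eta\alpha^2$. This rescales the iterates and preserves the assumptions. So in Sections 6.1–6.3 we take $\alpha=\Delta=1$ and $\beta=\kappa$. In both cases $\eta\kappa^2\le1$. Define
$$g_\tau=\mathcal J(\theta_\tau)^Tr_\tau,\quad a_\tau=\|r_\tau\|,\quad s_\tau=\eta\|g_\tau\|,\quad D_\tau=\|\theta_\tau-\theta^*\|,\quad \ell=\tfrac12\ln\kappa,\quad\mathcal B^*=\mathcal B(\theta^*,1).$$
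Let $\bar{\mathcal J}_\tau$ be the average of $\mathcal J$ over the segment $[\theta_\tau,\theta_{\tau+1}]$. Then $r_{\tau+1}=r_\tau-\eta\bar{\mathcal J}_\tau g_\tau$, and hence
$$a_\tau^2-a_{\tau+1}^2=2\eta\langle\bar{\mathcal J}_\tau^Tr_\tau,g_\tau\rangle-\eta^2\|\bar{\mathcal J}_\tau g_\tau\|^2.\tag{6.1}$$
We need a standard form of the Lyusternik–Graves theorem.

**Lemma 6.1.** *If $\sigma_{\min}(\mathcal J)\ge1$ on $\mathcal B(x,s)$, then $f(\mathcal B(x,s))\supseteq\mathcal B(f(x),s)$.*

**Proof.** Suppose $\|z-f(x)\|<\gamma s$ with $\gamma<1$. Minimize $\|f(\theta)-z\|+\gamma\|\theta-x\|$ over $\mathcal B(x,s)$. Comparison with $\theta=x$ shows that the minimizer is interior. If $f\ne z$ there, the first term has a gradient of norm at least $1>\gamma$, which contradicts minimality. So the image contains the open ball. Being compact, it contains the closed ball. ∎

It follows that $R\ge2$. Indeed, either $R\ge5$, or $R\ge2a_0$ and the lemma gives $1=\Delta\le a_0$. Hence $\mathcal B^*\subseteq\mathcal D$ and $a_0\le\kappa$. Whenever $\theta_\tau\in\mathcal D$ and $a_\tau\le a_0$, we therefore have
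$$\|g_\tau\|\ge a_\tau,\qquad s_\tau\le\eta\kappa a_\tau\le\min\{a_\tau,\eta\kappa^2\}\le1.\tag{6.2}$$

### 6.2 Gradient descent convergence proofs (Theorem 2.1)

**Proof Sketch.** We split the trajectory into three stages and treat $D_0^2=1$ as a budget shared between them. In the first stage the misfit is much larger than $1+\nu$. Spending an amount $b$ of the budget there yields length at most about $\sqrt{\ell b}$. In the second stage the misfit falls to about $\nu D_\tau$, at a lower order cost. In the third, the remaining budget $b$ yields length at most about $\nu\sqrt b$. Cauchy–Schwarz combines these into $\sqrt{\ell+\nu^2}$.

We begin with the effect of one step on the misfit and on the distance to $\theta^*$.

**Lemma 6.2.** *Suppose $a_\tau\le a_0$ and $\mathcal B(\theta_\tau,2s_\tau)\subseteq\mathcal D$. Then*
$$\lambda s_\tau^2\le\eta(a_\tau^2-a_{\tau+1}^2),\qquad \mu s_\tau\le a_\tau-a_{\tau+1}.\tag{6.3}$$
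*In case (b), and in case (a) when $\|g_\tau\|\ge4\nu a_\tau$, we also have*
$$s_\tau^2\le\eta(a_\tau^2-a_{\tau+1}^2).\tag{6.4}$$

**Proof.** We may assume $a_\tau>0$.

*Case (a).* Let $g'=\mathcal J(\theta')^Tr_\tau$ with $\theta'\in\mathcal D$. Then
$$2\langle g',g_\tau\rangle=\|g_\tau\|^2+\|g'\|^2-\|g'-g_\tau\|^2\ge\|g_\tau\|^2+(1-\nu^2)a_\tau^2\ge2\lambda\|g_\tau\|^2,$$
where for $\nu>1$ we used $a_\tau\le\|g_\tau\|$. Average over the segment and insert the result in (6.1). Since $\eta\kappa^2\le\lambda$, we get $a_\tau^2-a_{\tau+1}^2\ge\lambda\eta\|g_\tau\|^2$. Dividing by $a_\tau+a_{\tau+1}\le2\|g_\tau\|$ completes (6.3).

If $\|g_\tau\|\ge4\nu a_\tau$, then $\langle g',g_\tau\rangle\ge\frac34\|g_\tau\|^2$. Now (6.1) and $\eta\kappa^2\le\frac12$ give (6.4).

*Case (b).* For $x=\theta_\tau+h\in\mathcal D$,
$$\begin{aligned}\|f(x)-y\|^2&=a_\tau^2+2\langle r_\tau,f(x)-f(\theta_\tau)\rangle+\|f(x)-f(\theta_\tau)\|^2\\&\le a_\tau^2+2\langle g_\tau,h\rangle+(La_\tau+\kappa^2)\|h\|^2\ \le\ a_\tau^2+\frac{\|x-\theta_{\tau+1}\|^2-s_\tau^2}{\eta}.\end{aligned}$$
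Taking $x=\theta_{\tau+1}$ gives (6.4). The inequality also shows that the misfit is at most $a_\tau$ throughout $\mathcal B(\theta_{\tau+1},s_\tau)\subseteq\mathcal D$. By Lemma 6.1, that ball contains a point with misfit $a_{\tau+1}+s_\tau$. This proves (6.3). ∎

**Lemma 6.3.** *If $\theta_\tau\in\mathcal B^*$, then*
$$\|g_\tau\|\ge a_\tau(a_\tau-\nu D_\tau),\qquad D_\tau^2-D_{\tau+1}^2\ge2\eta a_\tau(a_\tau-\nu D_\tau)-s_\tau^2 .$$

**Proof.** The vector $\mathcal J(\theta_\tau)(\theta_\tau-\theta^*)-r_\tau$ has norm at most $\operatorname{osc}(\mathcal B^*)D_\tau$. In case (b) its norm is also at most $LD_\tau^2/2$. In either case the norm is at most $\nu D_\tau$, so
$$\langle g_\tau,\theta_\tau-\theta^*\rangle\ge a_\tau(a_\tau-\nu D_\tau).$$
The first claim follows from $D_\tau\le1$, and the second from expanding $D_{\tau+1}^2$. ∎

#### 6.2.1 The iterates remain in the local neighborhood

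Set $m=1+4\nu$ in case (a) and $m=1$ in case (b). The definition of $c$ gives
$$(\nu D+m)/\mu\le\nu D+c\qquad\text{for }0\le D\le1.\tag{6.5}$$
Let $T$ be the first index with $a_{T+1}\le\nu D_T+m$, or $\infty$ if there is none.

**Lemma 6.4.** *The bounds (6.2), (6.3), (2.1) and (2.2) hold for all $\tau$, and $T<\infty$. For $\tau<T$, inequality (6.4) holds and*
$$D_\tau^2-D_{\tau+1}^2\ge\eta Q_\tau>0,\qquad Q_\tau:=a_\tau^2-2\nu D_\tau a_\tau+a_{\tau+1}^2.\tag{6.6}$$
*Finally, $\sum_{\tau\ge T}s_\tau\le1+c+\nu D_T$.*

**Proof.** We show by induction that the hypotheses of Lemma 6.2 hold at every step. Suppose they hold at all steps $k<\tau$. Then $a_0\ge\dots\ge a_\tau$.

Let $k<\min\{\tau,T\}$ and suppose $D_k\le1$, as is true for $k=0$. Since $a_k\ge a_{k+1}>\nu D_k+m$, Lemma 6.3 gives $\|g_k\|\ge ma_k$. So (6.4) holds at step $k$. Substituting it into Lemma 6.3 gives the first inequality of (6.6). Also
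$$Q_k=(a_k-\nu D_k)^2+(a_{k+1}^2-\nu^2D_k^2)>0,$$
so $D_{k+1}\le1$. Thus $D_k\le1$ for all $k\le\min\{\tau,T\}$.

If $\tau\le T$, this gives $\|\theta_\tau-\theta_0\|\le2$. If $\tau>T$, then (6.2), (6.3) and (6.5) give
$$\sum_{T\le k<\tau}s_k\le1+a_{T+1}/\mu\le1+c+\nu D_T.\tag{6.7}$$
Either way, $\|\theta_\tau-\theta_0\|\le\nu+c+3$. By (6.3) we also have $\|\theta_\tau-\theta_0\|\le(a_0-a_\tau)/\mu$. Hence $\theta_\tau\in\mathcal D$, and (6.2) yields
$$\|\theta_\tau-\theta_0\|+2s_\tau\le\min\Big\{\frac{a_0-a_\tau}{\mu}+2a_\tau,\ \nu+c+5\Big\}\le R .$$
This closes the induction.

Now (2.1) follows from (6.3) and $s_\tau\ge\eta a_\tau$. In particular the iterates converge and $a_\tau\to0$, so $T<\infty$. The last claim follows from (6.7). ∎

#### 6.2.2 Length of the first two stages

Put $\epsilon=1/(12+6\ell)$ and $H=(1+\nu)(13+6\ell)$. Let $S$ be the smaller of $T$ and the first index with $a_\tau\le H$.

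**Lemma 6.5.** $\displaystyle\sum_{\tau<S}s_\tau\le1+\sqrt{(\ell+1)(1-D_S^2)}$.

**Proof.** Let $k_0=\lfloor1/(\eta\kappa^2)\rfloor\ge1/(2\eta\kappa^2)$. By (6.2), the first $k_0$ steps have total length at most $1$. So we may assume $S>k_0$.

For $\tau<S$ we have $a_\tau>H$, and hence $\nu\le\epsilon(a_\tau-\nu)$. By Lemma 6.3 and the definition of $Q_\tau$,
$$\nu a_\tau\le\epsilon\|g_\tau\|,\qquad Q_\tau\ge(1-2\epsilon)(a_\tau^2+a_{\tau+1}^2).\tag{6.8}$$

*Step I: a sharper descent inequality.* Fix $\tau<S$. Both $\theta_\tau$ and $\theta_{\tau+1}$ lie in $\mathcal B^*$, and $s_\tau\le1$. So under either assumption, $\bar{\mathcal J}_\tau$ is within $\nu$ of both $\mathcal J(\theta_\tau)$ and $\mathcal J(\theta_{\tau+1})$.

Let $P=I-\eta\bar{\mathcal J}_\tau^T\bar{\mathcal J}_\tau$, so that $0\preceq P\preceq I$. Write $\bar{\mathcal J}_\tau^Tr_\tau=g_\tau+e$, where $\|e\|\le\epsilon\|g_\tau\|$ by (6.8). By (6.1),
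$$\frac{a_\tau^2-a_{\tau+1}^2}\eta=\|g_\tau\|^2+2\langle e,g_\tau\rangle+g_\tau^TPg_\tau\ge(1-2\epsilon)\|g_\tau\|^2+\|Pg_\tau\|^2.$$
On the other hand, $\bar{\mathcal J}_\tau^Tr_{\tau+1}=Pg_\tau+e$, and this vector is within $\nu a_{\tau+1}\le\epsilon\|g_\tau\|$ of $g_{\tau+1}$. Therefore
$$\|g_{\tau+1}\|^2\le(\|Pg_\tau\|+2\epsilon\|g_\tau\|)^2\le(1+2\epsilon)\big(\|Pg_\tau\|^2+2\epsilon\|g_\tau\|^2\big).$$
Combining the last two displays gives
$$\eta(a_\tau^2-a_{\tau+1}^2)\ge(1-4\epsilon)(s_\tau^2+s_{\tau+1}^2).\tag{6.9}$$

*Step II: a weighted bound on the steps.* Summing (6.9) from $\tau$ to $S-1$ gives
$$\eta a_\tau^2\ge(1-4\epsilon)\Big(s_\tau^2+2\sum_{\tau<k<S}s_k^2\Big).$$
By (6.6) and (6.8),
$$1-D_S^2\ge(1-2\epsilon)\,\eta\Big(a_0^2+2\sum_{0<\tau<S}a_\tau^2\Big)\ge(1-6\epsilon)\sum_{0<k<S}4k\,s_k^2.\tag{6.10}$$

*Step III: counting the steps.* Inequalities (6.6) and (6.8) also give $1\ge(1-2\epsilon)\eta SH^2\ge140\,\eta S$. Hence $S/k_0\le\kappa^2/70$, and
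$$\sum_{k_0\le k<S}\frac1{4k}\le\frac{1+\ln(S/k_0)}4\le\ell .$$
By Cauchy–Schwarz and (6.10),
$$\Big(\sum_{k_0\le k<S}s_k\Big)^2\le\frac{\ell\,(1-D_S^2)}{1-6\epsilon}=\frac{\ell(\ell+2)}{\ell+1}(1-D_S^2)\le(\ell+1)(1-D_S^2).\qquad∎$$

**Lemma 6.6.** $\displaystyle\sum_{S\le\tau<T}s_\tau\le\sqrt{(2\ln H+4\nu)(D_S^2-D_T^2)}$.

**Proof.** Assume $S<T$, so that $1<a_T\le a_S\le H$. By (6.4) and (6.6),
$$s_\tau^2\le\pi_\tau(D_\tau^2-D_{\tau+1}^2),\qquad\pi_\tau:=(a_\tau^2-a_{\tau+1}^2)/Q_\tau .$$
By Cauchy–Schwarz it suffices to show that $\sum_{S\le\tau<T}\pi_\tau\le2\ln H+4\nu$.

If $a_\tau\ge4\nu$, then $Q_\tau\ge\frac12(a_\tau^2+a_{\tau+1}^2)$. So
$$\pi_\tau\le2\tanh\ln(a_\tau/a_{\tau+1})\le2\ln(a_\tau/a_{\tau+1}),$$
and these terms sum to at most $2\ln H$.

If $a_\tau<4\nu$, we use $a_{\tau+1}-\nu D_\tau>1$ in the identity
$$Q_\tau=(a_\tau+a_{\tau+1})(a_{\tau+1}-\nu D_\tau)+(a_\tau-\nu D_\tau)(a_\tau-a_{\tau+1}).$$
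It gives $Q_\tau\ge a_\tau+a_{\tau+1}$, so $\pi_\tau\le a_\tau-a_{\tau+1}$. These terms sum to at most $4\nu$. ∎

#### 6.2.3 Completing the proof of Theorem 2.1

Only (2.3) remains. The bound $\kappa/\mu$ follows from (2.1) and $a_0\le\kappa$.

For the other bound, add the estimates of Lemmas 6.4–6.6. Since $(1-D_S^2)+(D_S^2-D_T^2)+D_T^2=1$, Cauchy–Schwarz gives
$$\sum_\tau s_\tau\le2+c+\sqrt{\ell+1+2\ln H+4\nu+\nu^2}.$$
Let $Z=\sqrt{\nu^2+\ell}$. We have
$$2\ln H\le2\nu+2\ln13+2\ln(1+\ell/2)\le2\nu+6+2\sqrt\ell .$$
So the quantity under the root is at most $Z^2+8Z+7\le(Z+4)^2$. ∎

### 6.3 Linearization proofs (Theorem 2.2 and Corollary 2.3)

If $\nu=0$, then $f=\tilde f$ on $\mathcal B^*$. The linearized iterates stay in $\mathcal B^*$, so the two trajectories coincide.

Assume $\nu>0$. Put $\delta=4\nu$ and $t_\tau=\eta\tau$, and let $N$ be the first index with $a_N\le\delta$. The symbol $\lesssim$ hides constants that depend only on $\lambda$. We compare the trajectories up to time $N$ and then show that both have only $O(\delta)$ left to travel.

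**Step I: moment bounds for the nonlinear iterates.** Suppose $\tau<N$ and $D_\tau\le1$. Lemma 6.3 and $s_\tau^2\le\eta a_\tau^2$ give $D_\tau^2-D_{\tau+1}^2\ge\eta a_\tau^2/2$. By induction, $\theta_0,\dots,\theta_N\in\mathcal B^*$ and
$$\eta\sum_{\tau<N}a_\tau^2\le2.\tag{6.11}$$
By (6.2) and (6.3) we have $a_{\tau+1}^2\le e^{-\lambda\eta}a_\tau^2$, so $a_\tau^2\le e^{-\lambda t_\tau/2}a_{\lfloor\tau/2\rfloor}^2$. Hence
$$\eta\sum_{\tau<N}e^{\lambda t_\tau/2}a_\tau^2\le4 .$$
Next, (6.3) and summation by parts give
$$\lambda\sum_{\tau<N}(1+t_{\tau+1}^2)(\tau+1)s_\tau^2\le\sum_{\tau<N}(t_{\tau+1}+t_{\tau+1}^3)(a_\tau^2-a_{\tau+1}^2)\le\eta\sum_{\tau<N}(1+3t_{\tau+1}^2)a_\tau^2 .$$
Put $z_\tau=\eta a_\tau^2+(\tau+1)s_\tau^2$. Since $\eta\le1$, the last two displays and Cauchy–Schwarz imply
$$\sum_{\tau<N}(1+t_{\tau+1}^2)z_\tau\lesssim1,\qquad\eta\sum_{\tau<N}a_\tau\lesssim1.\tag{6.12}$$

**Step II: the error recursion.** Let $A=\mathcal J(\theta^\circ)$. Under either assumption, $\|\mathcal J-A\|\le\delta$ on $\mathcal B^*$. Define
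$$u_\tau=\theta_\tau-\tilde\theta_\tau,\qquad e_\tau=f(\theta_\tau)-\tilde f(\theta_\tau),\qquad\rho_\tau=f(\theta_\tau)-\tilde f(\tilde\theta_\tau)=Au_\tau+e_\tau .$$
Then $\|e_\tau\|\le2\delta$ for $\tau\le N$. For $\tau<N$ we have $\|e_{\tau+1}-e_\tau\|\le\delta s_\tau$ and
$$v_\tau:=u_{\tau+1}-u_\tau=-\eta A^T\rho_\tau-\eta F_\tau,\qquad F_\tau:=(\mathcal J(\theta_\tau)-A)^Tr_\tau,\qquad\|F_\tau\|\le\delta a_\tau.\tag{6.13}$$
Write $b_\tau=\|\rho_\tau\|$ and $x_\tau=\|A^T\rho_\tau\|$. Then $b_\tau\le x_\tau$ and $\eta x_\tau^2\le b_\tau^2$.

**Step III: the residuals are close on average.** For $\tau\le N$,
$$\|u_\tau-\eta A^T\rho_\tau\|^2=\|u_\tau\|^2-2\eta\langle\rho_\tau-e_\tau,\rho_\tau\rangle+\eta^2x_\tau^2\le\|u_\tau\|^2-\frac\eta2b_\tau^2+8\eta\delta^2.\tag{6.14}$$
Fix $M\le N$. For $\tau\le M$ let
$$Y_\tau=\Big(\|u_\tau\|^2+\frac\eta2\sum_{k<\tau}b_k^2+8\eta\delta^2(M+1-\tau)\Big)^{1/2}.$$
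By (6.13), (6.14) and the triangle inequality, $Y_{\tau+1}\le Y_\tau+\eta\delta a_\tau$ for $\tau<M$. Since $u_0=0$, (6.11) gives
$$Y_M\le\delta\sqrt{8\eta(M+1)}+\delta\sqrt{2\eta M}.$$
The right side of (6.14) is nonnegative at $\tau=M$, so $Y_M^2\ge\frac\eta2\sum_{k\le M}b_k^2$. We conclude that
$$\sum_{k\le M}b_k^2\le36\,\delta^2(M+1)\qquad(0\le M\le N).\tag{6.15}$$

**Step IV: weighted energy estimates.** Let $\tau<N$. Using $\|Av_\tau\|^2\le\|v_\tau\|^2/\eta$ and (6.13),
$$\|\rho_\tau+Av_\tau\|^2\le b_\tau^2+2\langle A^T\rho_\tau,v_\tau\rangle+\|v_\tau\|^2/\eta=b_\tau^2-\eta x_\tau^2+\eta\|F_\tau\|^2 .$$
Since $\rho_\tau+Av_\tau=\rho_{\tau+1}-(e_{\tau+1}-e_\tau)$, the left side is at least $b_{\tau+1}^2-2\delta s_\tau b_{\tau+1}$. By the arithmetic–geometric mean inequality,
$$\eta x_\tau^2\le b_\tau^2-b_{\tau+1}^2+\frac{b_{\tau+1}^2}{\tau+1}+\delta^2z_\tau .$$
Take nonnegative weights $w_\tau$ with $w_0=0$. Multiply by $w_{\tau+1}$ and sum over $\tau<M$, where $1\le M\le N$:
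$$\eta\sum_{\tau<M}w_{\tau+1}x_\tau^2+w_Mb_M^2\le\sum_{\tau<M}(w_{\tau+1}-w_\tau)b_\tau^2+\sum_{\tau=1}^M\frac{w_\tau}\tau b_\tau^2+\delta^2\sum_{\tau<M}w_{\tau+1}z_\tau.\tag{6.16}$$

We use this inequality twice. First take $w_\tau=\tau$. By (6.12) and (6.15), the right side is $\lesssim\delta^2M$. Together with (6.15) for $M=0$, this shows that
$$b_M\lesssim\delta\qquad(0\le M\le N).\tag{6.17}$$

Next, if $N\ge1$, take $M=N$ and $w_\tau=t_\tau^{1/2}+t_\tau^2$. Both $w_{\tau+1}-w_\tau$ and $w_\tau/\tau$ are at most $2\eta w_{\tau+1}/t_{\tau+1}$. The term $w_Nb_N^2/N$ on the right of (6.16) is absorbed by the left. Using (6.12), we get
$$\eta\sum_{\tau<N}w_{\tau+1}x_\tau^2\le4\eta\sum_{\tau<N}\frac{w_{\tau+1}}{t_{\tau+1}}b_\tau^2+O(\delta^2).$$
Since $b_\tau\le x_\tau$, the terms on the right with $t_{\tau+1}\ge8$ total at most half of the left side. The other terms total $\lesssim\delta^2$, by (6.17) and the integrability of $t^{-1/2}$ at $0$. So the left side is $\lesssim\delta^2$. Finally,
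$$\sum_\tau\frac\eta{w_{\tau+1}}\le\int_0^\infty\frac{dt}{t^{1/2}+t^2}\le3,$$
and Cauchy–Schwarz gives $\eta\sum_{\tau<N}x_\tau\lesssim\delta$.

**Step V: conclusion.** By (6.13), (6.12) and Step IV, $\sum_{\tau<N}\|v_\tau\|\lesssim\delta$. After time $N$, the nonlinear path has length at most $a_N/\mu\le\delta/\mu$, by (6.3).

For the linearized path, apply case (b) of Lemma 6.2 to $\tilde f$, with $L=0$ and $\mathcal D=\mathbb R^p$. Its length after time $N$ is at most $\|\tilde f(\tilde\theta_N)-y\|\le a_N+b_N\lesssim\delta$. This proves Theorem 2.2. ∎

**Proof of Corollary 2.3.** Take $\theta^\circ=\theta^*$. The matrix $A=\mathcal J(\theta^*)$ has full row rank and $\theta^*$ is a closest solution. So the Lagrange condition places $\theta_0-\theta^*$ in the row space of $A$.

Now $\tilde\theta_\tau-\theta^*=(I-\eta A^TA)^\tau(\theta_0-\theta^*)$. Each of its $n$ coordinates along the right singular vectors of $A$ tends monotonically to $0$. Hence $\tilde\theta_\tau\to\theta^*$ and $\|\tilde\theta_\tau-\theta_0\|\le1$. The length of the linearized path is at most the $\ell_1$ norm of the initial coordinates, which is at most $\sqrt n$. The three claims now follow from Theorem 2.2. ∎

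### 6.4 Lower bounds proofs (Theorems 2.4 and 2.5)

By scaling we take $\alpha=1$. All labels are zero.

#### 6.4.1 Proof of Theorem 2.4

**The nonlinear block.** For $\epsilon>0$, let $\varphi(z)$ equal $0$ for $z\le0$, $z^2/(4\epsilon)$ for $0\le z\le2\epsilon$, and $z-\epsilon$ for $z\ge2\epsilon$. Put $f_1(x,z)=x-\nu\varphi(z)$. Its gradient $(1,-\nu\varphi'(z))$ is Lipschitz, has norm in $[1,\sqrt{1+\nu^2}]\subseteq[1,\kappa]$, and varies by at most $\nu$.

From $(x_0,0)$ with $x_0>0$, the iterates are $((1-\eta)^kx_0,0)$. They converge to the origin with steps of length $s_k'=x_0\eta(1-\eta)^k$.

As $\epsilon\to0$, the zero set $\{x=\nu\varphi(z)\}$ converges uniformly to $\{x=\nu\max(z,0)\}$. The unique point of the latter set closest to $(x_0,0)$ is $x_0(\nu^2,\nu)/(1+\nu^2)$. Hence
$$\Delta\to\frac{x_0}{\sqrt{1+\nu^2}},\qquad\|\theta^*\|\to\frac{\nu x_0}{\sqrt{1+\nu^2}} .$$
This proves the first statement.

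**The linear block.** The second statement is trivial for $\kappa=1$, so let $\kappa>1$. Put $q=\kappa^{2/N}$. Consider the diagonal linear model $f_2$ on $\mathbb R^N$ with entries $q^{j/2}\in[1,\kappa]$ for $1\le j\le N$. From the unit vector with equal coordinates, its step lengths $\sigma_k$ satisfy
$$\sigma_k^2=\frac1N\sum_{j=1}^Nu_j^2(1-u_j)^{2k},\qquad u_j=\eta q^j\in(0,1].$$
For $u\in[u_j/q,u_j]$, the $j$th summand is at most $q^2u^2(1-u)^{2k}$. Average this bound against $du/(u\ln q)$ and use $N\ln q=4\ell$:
$$\sigma_k^2\le\frac{q^2}{4\ell}\int_0^1u(1-u)^{2k}\,du\le\frac{q^2}{\ell(4k+2)^2}.\tag{6.18}$$
For every $u\in(0,1]$,
$$\sum_{k\ge0}(4k+2)u^2(1-u)^{2k}=\frac{2\,(1+(1-u)^2)}{(2-u)^2}\ge1 .$$
Therefore $1\le\sum_k(4k+2)\sigma_k^2\le(q/\sqrt\ell)\sum_k\sigma_k$. That is, $\sum_k\sigma_k\ge\sqrt\ell/q$.

**Combining the blocks.** Let $f=(f_1,f_2)$, with the blocks acting on separate variables. This model satisfies the required Jacobian bounds. Put $Y=\sqrt{1+\nu^2+\ell}$. Take $x_0=(1+\nu^2)/Y$, and scale the initialization of the linear block by $\sqrt\ell/Y$. Then $\Delta\to1$ as $\epsilon\to0$.

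The linear block now has steps $s_k''=\sqrt\ell\,\sigma_k/Y$, so $\sum_k(s_k'+s_k'')\ge Y/q$. Also $s_k'\le Y\eta e^{-\eta k}$, and $s_k''\le q/(Y(4k+2))$ by (6.18). Since $\eta\le1$,
$$\sum_k\min\{s_k',s_k''\}\le\sum_k\sqrt{\frac{q\eta e^{-\eta k}}{4k+2}}\le\sqrt q\,\Big(\frac1{\sqrt2}+\int_0^\infty\frac{e^{-t/2}}{2\sqrt t}\,dt\Big)<1.97\sqrt q .$$
The path length is at least $\sum_k\max\{s_k',s_k''\}\ge Y/q-1.97\sqrt q$. For large $N$ and small $\epsilon$, both independent of $\eta$, this is at least $(Y-2)\Delta$. ∎

#### 6.4.2 Proof of Theorem 2.5

Fix a unit vector $e\in\mathbb R^p$. Let $v_0,\dots,v_{p-1}$ be the unit vertices of a regular simplex centered at the origin of $e^\perp$. Then $\sum_iv_i=0$, and $\langle v_i,v_j\rangle=-1/(p-1)$ for $i\ne j$.

For $0<\epsilon<1$ let $\gamma=1/(1-\epsilon)$. Define $x_0=0$ and $x_{i+1}=x_i-\eta\gamma v_i$. The points $x_0,\dots,x_{p-1}$ are distinct and lie in $e^\perp$, and $x_p=x_0$. Choose $\varrho>0$ so that the balls $\mathcal B(x_i,\varrho)$ are disjoint.

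Since $\int_0^1dt/t=\infty$, there is a smooth $\chi:[0,\infty)\to[0,\pi/2]$ that equals $\pi/2$ near $0$, vanishes for $t\ge\varrho/2$, and satisfies $|t\chi'(t)|\le\epsilon$. With $u_i(\psi)=e\cos\psi+v_i\sin\psi$, define
$$f(x)=\begin{cases}1+\gamma\,\big\langle u_i(\chi(\|x-x_i\|)),\,x-x_i\big\rangle,&x\in\mathcal B(x_i,\varrho),\\[2pt] 1+\gamma\langle e,x\rangle,&\text{elsewhere.}\end{cases}$$
This function is smooth because $\langle e,x_i\rangle=0$.

At every point, $\nabla f$ is within $\gamma\epsilon$ of some $\gamma u_i(\psi)$ with $\psi\in[0,\pi/2]$. Any two of the unit vectors $u_i(\psi)$ have inner product at least $-1/(p-1)$. Hence
$$1\le\|\nabla f\|\le\frac{1+\epsilon}{1-\epsilon},\qquad\operatorname{osc}(\mathbb R^p)\le\gamma\Big(\sqrt{2+\tfrac2{p-1}}+2\epsilon\Big).$$
For large $p$ and small $\epsilon$, these upper bounds are below $\kappa$ and $\nu$, respectively.

Finally, $f(x_i)=1$ and $\nabla f(x_i)=\gamma v_i$. So GD maps $x_i$ to $x_{i+1}$, and it cycles forever with misfit $1$. ∎

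## References

[1] S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? ICML, 2019. arXiv:1812.10004.

[2] C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. JMLR 22, 2021. arXiv:1908.01089.

[3] J. Bolte, A. Daniilidis, O. Ley and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. Trans. Amer. Math. Soc., 2010.

[4] S. Oymak and M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674.

[5] C. Liu, L. Zhu and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. arXiv:2003.00307.

[6] D. Cortild and L. Ketels. Exact worst-case rates for (proximal) gradient descent under a Polyak–Łojasiewicz inequality. arXiv:2612.26582.

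[7] M. Hanke, A. Neubauer and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. Numer. Math. 72, 21–37, 1995.

[8] M. Hanke. A note on the nonlinear Landweber iteration. Numer. Funct. Anal. Optim., 2014.

[9] C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis and Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. arXiv:2306.02601.

[10] N. Azizan, S. Lale and B. Hassibi. Stochastic mirror descent on overparameterized nonlinear models: convergence, implicit regularization, and generalization. arXiv:1906.03830.

[11] L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. arXiv:1812.07956.

[12] J. Lee, L. Xiao, S. Schoenholz, Y. Bahri, R. Novak, J. Sohl-Dickstein and J. Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. arXiv:1902.06720.

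[13] R. Heckel and M. Soltanolkotabi. Denoising and regularization via exploiting the structural bias of convolutional generators. arXiv:1910.14634.

[14] P. Bartlett, A. Montanari and A. Rakhlin. Deep learning: a statistical viewpoint. Acta Numerica, 2021. arXiv:2103.09177.
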